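\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\def\E{{\operatorname{\bf E}}}
\def\X{\mathbf{X}}
\def\Z{\mathbf{Z}}
\def\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Critical Memory for Confidence Sets\\ in Time--Series Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite--alphabet signal of length $t$ is observed through a known noisy memoryless channel whose matrix has linearly independent rows. The set of a posteriori most probable signals has the prescribed coverage only under the assumed law of the signal. We ask when coverage of \emph{every} signal can be obtained with a set of the same exponential size. For known Markov sources of order $c\log t$ there is a sharp threshold at $c=1/\log\Lambda$, where $\Lambda$ depends only on the channel. Below it, such a set exists for every source. Above it, for some stationary ergodic source, any such set is exponentially too large. For the erasure channel, the critical order is asymptotically the length of the longest run of unerased symbols. For unknown binary Markov sources we give upper and lower bounds on the critical order. They are within ten percent of each other for the binary erasure and binary symmetric channels.
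\end{abstract}

\section{Introduction}

A discrete signal $X_1,\dots,X_t$ can rarely be recovered exactly from a noisy version $Z_1,\dots,Z_t$. B.~Ryabko and D.~Ryabko \cite{RR} therefore proposed to report a set of signals. Their set $\Psi_\gamma$ collects the most probable signals until their posterior probability reaches $\gamma$. For stationary ergodic processes its size grows at the rate $h(X|Z)$, the conditional entropy, and this rate is optimal. They asked what can be said at finite lengths for Markov sources, and what happens when the statistics are unknown.

Both questions concern how much such a set owes to the assumed law of the signal. A confidence set in the classical sense must cover every value of the parameter with probability at least $\gamma$; we call such a set \emph{valid}. If a valid set is designed for a wrong model, it may be large, but it keeps its coverage. The set $\Psi_\gamma$ need not be valid.

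Consider the example of \cite{RR}: an i.i.d.\ binary source with $P\{X_i=0\}=0.9$, a channel that erases each symbol with probability $\pi$, and $\gamma=0.99$. If the signal is $11\dots1$, then $\Psi_\gamma$ misses it whenever two or more symbols are erased. This is easy to repair. The unerased symbols show how improbable the signal is under $P$, and one can report all completions that are not much less probable than that. For a Markov source of order $k$, the same repair uses the windows of $k+1$ symbols that contain no erasure. Such windows disappear when
\begin{equation}\label{run}
k\sim\frac{\log t}{\log(1/(1-\pi))},
\end{equation}
the length of the longest unerased run \cite{ER}. One might expect partly erased windows to allow a larger $k$. A parity check is hidden by a single erasure, but one check per window changes the entropy rate only by $O(1/k)$.

The goal of this paper is to show that (\ref{run}) is nevertheless the exact limit, and to find the limit for every noisy memoryless channel with linearly independent rows. It equals $\log t/\log\Lambda$, with $\Lambda$ defined in (\ref{Lambda}). Below this order, every known Markov source admits a valid set with the growth rate of $\Psi_\gamma$ (Theorem~\ref{th:1}). Above it, there are two stationary ergodic Markov sources such that coverage under one forces an exponential loss under the other (Theorem~\ref{th:2}). For unknown binary sources we prove bounds that are close, but do not coincide (Theorem~\ref{th:3}). For instance, for a binary signal with $\pi=0.9$, the critical order is $\log_{10}t$ if the source is known, and lies between $\log_{11}t$ and $\log_{10}t$ if it is not.

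Valid sets that are small under a prior go back to Pratt \cite{Pratt}. Calibrating a set by an estimate of the loss is familiar in nonparametric regression \cite{Li,BD}. Inverting the channel to obtain unbiased estimates is the basis of universal denoising \cite{DUDE}. There, the permitted context length is a multiple of $\log t$ that does not depend on the noise level; here the multiple tends to zero as the noise grows. Entropy estimation from clean data is studied in \cite{VV,WY,Han}, and we borrow the method of moment matching from that literature. Population recovery \cite{PSW,DOS} deals with erased or noisy strings, also by complex analysis, but estimates individual probabilities.

Our converses need distributions that are almost indistinguishable after the noise, yet differ in entropy by a constant \emph{per symbol}. The closest related work concerns distributions with equal marginals \cite{BIVW} and approximation on the $n$-cube by polynomials of degree below $n/2$ \cite{IVX}. The sharp constant requires degrees close to $n$. We reach them by measuring the error of an approximation in $\ell_1$ on one side of a Hamming sphere and in $\ell_2$ on the other.

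\section{Valid confidence sets and their properties}

The alphabets $\X$ and $\Z$ are finite, $q=|\X|$, and logarithms are natural. The channel $W(z|x)$ is known and memoryless, and every output letter can occur. Throughout, we assume that the rows $W(\cdot|x)$ are linearly independent and that the channel is \emph{noisy}: some two rows have overlapping supports. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to counting measure. We write $X,Z$ for $X_{1..t},Z_{1..t}$ and fix $\gamma\in(0,1)$.

A possibly randomized set $\Phi(z)\subset\X^t$ is \emph{valid} if
$$P\{x\in\Phi(Z)\mid X=x\}\ge\gamma\qquad\text{for every }x\in\X^t.$$
For a source $P$, the set $\Psi_\gamma(z)$ takes signals in decreasing order of $P(x|z)$. The last one is included at random, so that the posterior coverage is exactly $\gamma$. Let $|\Psi_\gamma(z)|$ be its expected size. No set of posterior probability at least $\gamma$ is smaller. The \emph{excess rate} of $\Phi$ under $P$ is the random variable
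$$\Delta=\frac1t\log\frac{|\Phi(Z)|}{|\Psi_\gamma(Z)|}.$$

For a real function $\psi$ on $\X^m$, put $\psi W(z)=\sum_x\psi(x)W(z|x)$. Each distribution $\nu$ of full support on $\X^m$ defines a Euclidean norm by $\|\psi\|_\nu^2=\sum_z(\psi W(z))^2/\nu W(z)$. Set
\begin{equation}\label{Lambda}
\Lambda_m=\sup_{\nu,\ \psi\ne0}\frac{\|\psi\|_1^2}{\|\psi\|_\nu^2},
\qquad \Lambda=\lim_{m\to\infty}\Lambda_m^{1/m}.
\end{equation}
Both norms are multiplicative on tensor products, so $\Lambda_{m+m'}\ge\Lambda_m\Lambda_{m'}$. Thus the limit exists and $\Lambda_m\le\Lambda^m$. It is finite, since a right inverse of $W$ gives $\|\psi\|_1\le C^m\|\psi W\|_1\le C^m\|\psi\|_\nu$. For two input letters, called $0$ and $1$, put
\begin{equation}\label{lambda}
\lambda=\frac12\sum_z\frac{(W(z|0)-W(z|1))^2}{W(z|0)+W(z|1)},
\end{equation}
with $0/0=0$. Taking $\psi=(\frac12,-\frac12)$ and $\nu\to(\frac12,\frac12)$ on these letters gives $\Lambda\ge1/\lambda$. Since the channel is noisy, $\Lambda>1$.

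\begin{theorem}\label{th:1}
Let $c\log\Lambda<1$. For every Markov source $P$ of order $k\le c\log t$ there is a valid set $\Phi$, depending on $P$, such that with probability $1-O(1/\log t)$ under $P$,
$$\Delta\le C\,t^{-(1-c\log\Lambda)/2}\log^2t.$$
The constants depend only on $W$, $c$ and $\gamma$.
\end{theorem}

We first interpret $\Lambda_m$ as the variance needed to undo the noise. This is an instance of the usual duality for linear functionals; compare \cite{PW}.

\begin{lemma}\label{l:dual}
$\Lambda_m$ is the least constant such that for every $\tau:\X^m\to[-1,1]$ there is $T:\Z^m\to\mathbb R$ with $\E[T|x]=\tau(x)$ and $\E[T^2|x]\le\Lambda_m$ for all $x$.
\end{lemma}
\begin{proof}
The unbiased $T$ form a nonempty affine space. For $\nu$ of full support, the formula for the minimum-norm solution of a linear system gives
$$\min_T\sum_x\nu(x)\E[T^2|x]=\sup_{\psi\ne0}\frac{(\sum_x\psi(x)\tau(x))^2}{\|\psi\|_\nu^2}.$$
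The sum on the left is nonnegative, convex in $T$ and linear in $\nu$. By the minimax theorem, the supremum of the left side over $\nu$ is $\inf_T\max_x\E[T^2|x]$. This infimum is attained because every output can occur. It remains to maximize over $\tau$.
\end{proof}

\begin{lemma}\label{l:formula}
For the erasure channel on any alphabet, $\Lambda=1/(1-\pi)$. For any channel with $\X=\{0,1\}$,
\begin{equation}\label{binary}
\Lambda=\min\Big\{\max_x\E[T^2|x]\ :\ T:\Z\to\mathbb R,\ \ \E[T|x]=(-1)^x\Big\}.
\end{equation}
In particular, $\Lambda=(1-2p)^{-2}$ for the binary symmetric channel with crossover probability $p$.
\end{lemma}
\begin{proof}
For erasures, (\ref{lambda}) gives $\Lambda\ge1/(1-\pi)$. For the opposite inequality, take $T=\tau(z)/(1-\pi)^m$ if $z$ has no erasure, and $T=0$ otherwise.

Let $T_*$ attain the minimum in (\ref{binary}), with value $\Lambda_*$. Lemma~\ref{l:dual} gives $\Lambda\ge\Lambda_*$. For $\tau(x)=u+(-1)^xv$ with values in a Hilbert space, put $U\tau=u+T_*v$. Then
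$$\E[\|U\tau\|^2|x]=\|\tau(x)\|^2+\|v\|^2\operatorname{Var}(T_*|x)\le\Lambda_*\max_y\|\tau(y)\|^2.$$
Given $\tau:\X^m\to[-1,1]$, apply $U$ to one coordinate after another. At each step, use as the Hilbert space the $L^2$ space of the outputs already treated, given their inputs. The result is unbiased and has second moment at most $\Lambda_*^m$.
\end{proof}

For a source $P$ of order $k$, let $\tilde P$ be the chain whose first $k$ letters are uniform and whose transition probabilities are $(1-1/t)P(\cdot|\cdot)+1/(tq)$. Put
$$J(x,z)=-\log\big(\tilde P(x)W(z|x)\big).$$

\begin{lemma}\label{l:size}
Let $\Phi$ be non-randomized and $t\ge2$. Suppose that, with probability at least $1-\beta$ under $P$, every $x\in\Phi(Z)$ has $J(x,Z)\le J(X,Z)+d$. Then
$$t\Delta\le d+k\log q+\log(8t/\gamma)$$
with probability at least $1-2(\beta+1/t)/\gamma$.
\end{lemma}
\begin{proof}
We have $\tilde P\ge q^{-k}P/4$. On the assumed event, summation over $\Phi(Z)$ gives
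$$\tilde PW(Z)\ge|\Phi(Z)|\,e^{-d}q^{-k}P(X)W(Z|X)/4.$$
By Markov's inequality, $\tilde PW(Z)\le t\,PW(Z)$ with probability at least $1-1/t$. Hence the inequality $P(X|Z)\le\theta(Z):=4tq^ke^d/|\Phi(Z)|$ fails with probability at most $\beta+1/t$. Outside a set of $Z$ of probability $2(\beta+1/t)/\gamma$, it fails with conditional probability at most $\gamma/2$. For such $Z$ we have $|\Psi_\gamma(Z)|\ge\gamma/(2\theta(Z))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
For each signal $x$,
$$\E[J(x,Z)|x]=k\log q-\sum_{i>k}\log\tilde P(x_i|x_{i-k..i-1})+\sum_iH(W(\cdot|x_i)).$$
Each term of the two sums is $O(\log t)$ and depends on at most $k+1$ consecutive letters. Replace it by its unbiased estimate from Lemma~\ref{l:dual}, and call the resulting expression $S(Z)$.

Given $x$, the variable $J(x,Z)-S(Z)$ has mean zero. Up to a constant, it is a sum of $t$ terms of variance $O(\Lambda^k\log^2t)$, and terms more than $k$ apart are independent. Its variance is therefore at most $\sigma^2=C(k+1)t\Lambda^k\log^2t$. By Chebyshev's inequality, the set
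$$\Phi(z)=\{x:J(x,z)\le S(z)+\sigma/\sqrt{1-\gamma}\}$$
is valid. Also, $S(Z)\le J(X,Z)+\sigma\sqrt{\log t}$ with probability at least $1-1/\log t$. Apply Lemma~\ref{l:size}.
\end{proof}

\section{Optimality of the threshold}

\begin{theorem}\label{th:2}
Let $c\log\Lambda>1$. There are $\epsilon>0$ and, for every large $t$, two stationary ergodic Markov sources $P_0,P_1$ of order at most $c\log t$ with the following property. If $\Phi$ covers the signal with probability at least $\gamma$ under $P_1$, then
$$P_0\{\Delta\ge\epsilon\}\ge\gamma-o(1),$$
uniformly in $\Phi$, where $\Delta$ is the excess rate under $P_0$. In particular, this holds for every valid set, including one designed for $P_0$.
\end{theorem}

The probability $\gamma$ cannot be increased, since a valid set may be empty with probability $1-\gamma$.

The proof has three steps. We first approximate the indicator of a Hamming sphere by a function with only very high frequencies. From translates of this function we then build distributions of different entropies. Finally, we turn these distributions into Markov sources.

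The first lemma is a quantitative discrete form of Bernstein's weighted approximation; see \cite{Lub} for the classical theory.

\begin{lemma}\label{l:poly}
For every $b>0$ there is $\kappa>0$ such that, for all large $n$, some real polynomial $Q$ of degree at most $D=\lceil bn\rceil$ satisfies
$$Q(0)=1,\qquad\sum_{0<|j|\le n}e^{-b|j|}|Q(j)|\le e^{-\kappa n}.$$
\end{lemma}
\begin{proof}
On the integers $|j|\le n$, consider the distance from the indicator of $\{0\}$ to the polynomials of degree at most $D$, in the $\ell_1$ norm with weights $e^{-b|j|}$. By duality, it is the maximum of $u_0$ over real sequences with $|u_j|\le e^{-b|j|}$ and $\sum_ju_jj^m=0$ for $0\le m\le D$.

For such a sequence, $F(\zeta)=\sum_ju_je^{ij\zeta}$ has a zero of order greater than $D$ at the origin. On the strip $|\operatorname{Im}\zeta|<b/2$ it is bounded by $C_b=\sum_{j\in\mathbb Z}e^{-b|j|/2}$. The function $\tanh(\pi\zeta/(2b))$ maps this strip conformally onto the unit disc (here $\pi$ has its usual meaning). The Schwarz lemma gives
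$$|u_0|\le\max_{-\pi\le\zeta\le\pi}|F(\zeta)|\le C_b\big(\tanh(\pi^2/(2b))\big)^D.$$
This is exponentially small in $n$. Divide the nearest polynomial by its value at $0$.
\end{proof}

On $\{0,1\}^n$, let $|x|$ be the Hamming weight, $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat f(S)=\sum_xf(x)\chi_S(x)$. The degree of $f$ is the largest $|S|$ with $\hat f(S)\ne0$. Let $h(r)$ be the binary entropy function, and put
$$s(r)=\tfrac12+\sqrt{r(1-r)}.$$
The relation between radius $rn$ and degree $(1-s(r))n$ used below is the one behind the linear programming bound for codes \cite{MRRW}.

\begin{lemma}\label{l:sphere}
Let $0<r<1/2$, $s=s(r)$ and $\delta>0$. There is $\kappa>0$ such that, for all large $n$, there are a sphere $A=\{x:|x|=w\}$ and a function $\psi=1_A+e_1+e_2$ with
\begin{gather}
\hat\psi(S)=0\quad\text{for }|S|<(s-\delta)n,\label{high}\\
|A|\le e^{(h(r)+\delta)n},\qquad\|\psi\|_2^2\le e^{\delta n}|A|,\label{norm}\\
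\|e_1\|_1\le e^{-\kappa n}|A|,\qquad\|e_2\|_2\le e^{-\kappa n}|A|^{1/2}.\label{err}
\end{gather}
\end{lemma}
\begin{proof}
Choose $b>0$ so small that
$$7b\le\delta,\qquad r+b<\tfrac12,\qquad h(r+b)\le h(r)+\delta,\qquad\frac{r+b}{1-r-b}\le e^{-6b}.$$
Let $\varphi(x)=r^{|x|/2}(1-r)^{(n-|x|)/2}$. Under the weights $\varphi(x)^2$, the variable $|x|$ is binomial $(n,r)$. Under the weights $2^{-n}\hat\varphi(S)^2$, the variable $|S|$ is binomial $(n,1-s)$. Let $g$ be the orthogonal projection of $\varphi$ onto degrees at most $(1-s+b)n$. It depends only on $|x|$, and Hoeffding's inequality gives $\|g-\varphi\|_2\le e^{-b^2n}$.

Let $A=\{|x|=w\}$ be a sphere on which the sum of $g^2$ is largest. This sum is at least $1/(2n+2)$, while the sum over $|x|>(r+b)n$ is at most $4e^{-2b^2n}$. Hence $w\le(r+b)n$, which gives the bound on $|A|$.

Write $j=|x|-w$ and $N_j=\binom n{w+j}$. Let $g_j$ be the value of $g$ at weight $w+j$, divided by its value on $A$. Then $N_jg_j^2\le N_0=|A|$. With $Q$, $D$ and $\kappa$ from Lemma~\ref{l:poly}, put
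$$p_j=g_j\,(1-j/n)^D\,Q(j),\qquad\psi(x)=(-1)^jp_j.$$
As a function of $x$, $p_j$ has degree at most $(1-s+b)n+2D\le(1-s+\delta)n$. Multiplication by $(-1)^{|x|}$ replaces each $S$ by its complement. This proves (\ref{high}).

We have $\psi=1$ on $A$. Let $e_1$ and $e_2$ be the parts of $\psi$ with $j<0$ and $j>0$, respectively. Put $\omega_j=e^{-b|j|}|Q(j)|$. Since $0\le(1-j/n)^D\le e^{-jD/n}$ and $b\le D/n\le2b$,
$$\sqrt{N_j}\,|p_j|\le\sqrt{N_0}\,\omega_j\quad(j>0),\qquad
\sqrt{N_j}\,|p_j|\le\sqrt{N_0}\,e^{3b|j|}\omega_j\quad(j<0).$$
The first inequality gives the bound on $e_2$. Together they give $\|\psi\|_2\le2e^{3bn}\sqrt{N_0}$, which completes (\ref{norm}). Finally, for $j<0$ we have $N_j/N_0\le(w/(n-w))^{|j|}\le e^{-6b|j|}$. Thus $N_j|p_j|\le N_0\omega_j$, which gives the bound on $e_1$.
\end{proof}

The error $e_2$ is not small in $\ell_1$. However, its translates nearly cancel when they are added with independent centred coefficients. We now use this fact.

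Fix $0<r<1/2$ and $0<\delta<1/4$ with $h(r)+\delta<\log2$, and fix an integer $R\ge1$. Apply Lemma~\ref{l:sphere}, decreasing $\kappa$ so that $\kappa\le\min\{\delta,\log2-h(r)-\delta\}$. Put
$$L=\lceil2^n/|A|\rceil,\qquad V=L|A|,\qquad K=e^{\kappa n/2},\qquad K'=1+RK.$$
Then $e^{\kappa n}\le L\le2^n\le V\le2^{n+1}$. Choose $L$ translations of the cube, and denote the translates of $A,\psi,e_1,e_2$ by $A_l,\psi_l,e_{1l},e_{2l}$. Let $u=\sum_l1_{A_l}$. For independent uniform translations, $\E\|u\|_2^2\le V+V^2/2^n\le3V$. We fix translations with $\|u\|_2^2\le3V$.

Define
$$B=K'\sum_l|e_{1l}|+(n+1)K'\Big(\sum_le_{2l}^2\Big)^{1/2}.$$
By (\ref{err}) and the Cauchy--Schwarz inequality, $\|B\|_1\le(n+2)K'e^{-\kappa n}V=o(V)$. For $a\in[0,K']^L$, put
\begin{align}
f_a&=1+u+B+\sum_l(a_l-1)\psi_l\label{f1}\\
&=1+\sum_la_l1_{A_l}+\Big[B+\sum_l(a_l-1)(e_{1l}+e_{2l})\Big].\label{f2}
\end{align}
By (\ref{high}), the sum of $f_a$ over the cube is $M=2^n+V+\|B\|_1$ for every $a$. Call $a$ \emph{good} if the square bracket is nonnegative everywhere; the vector $\one=(1,\dots,1)$ is good. Define the distribution $\mu_a=f_a/M$ for good $a$, and $\mu_a=\mu_\one$ otherwise. By (\ref{high}) and (\ref{f1}),
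\begin{equation}\label{same}
\hat\mu_a(S)=\hat\mu_\one(S)\qquad\text{for all }a\text{ and }|S|<(s-\delta)n.
\end{equation}
In particular, all $\mu_a$ have the same one-letter marginals.

Suppose that the $a_l\in[0,K']$ are independent with mean 1. Let $\mathcal E_l$ be the event that
$$\Big|\sum_{l'\ne l}(a_{l'}-1)e_{2l'}(x)\Big|\le nK'\Big(\sum_{l'}e_{2l'}(x)^2\Big)^{1/2}\quad\text{for all }x.$$
On $\mathcal E_l$, the vector $a$ is good whatever the value of $a_l\in[0,K']$. By Hoeffding's inequality,
\begin{equation}\label{good}
P(\mathcal E_l)\ge1-2^{n+1}e^{-2n^2}.
\end{equation}

We use two laws for the coefficients. For $0\le j\le R$, give the point $1+jK$ the weight $2^{1-R}\binom Rj/(1+jK)$. The law $G_0$ uses the weights with odd $j$, and $G_1$ those with even $j$. Each puts its remaining probability at $0$. Both have mean 1 and second moment at most $K'$. Their first $R$ moments agree, because the $R$th finite difference of a polynomial of degree less than $R$ vanishes. The part of the mean contributed by values above 1 is $w_0=1$ for $G_0$, and $w_1=1-2^{1-R}$ for $G_1$.

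\begin{lemma}\label{l:entropy}
If the $a_l$ are i.i.d.\ with law $G_i$, then $H(\mu_a)=H_i+o(n)$ in probability, where
$$H_i=n\log2-(V/M)\,w_i\log K.$$
Moreover, $H_1-H_0\ge2^{-R}\kappa n/3$ for large $n$.
\end{lemma}
\begin{proof}
By (\ref{good}) we may assume that $a$ is good. Write (\ref{f2}) as the sum of three nonnegative functions:
$$u'=1+\sum_{l:\,a_l=1}1_{A_l},\qquad u''=\sum_{l:\,a_l>1}a_l1_{A_l},$$
and the square bracket. Since $K'/L\to0$, Chebyshev's inequality gives, in probability,
$$\|u'\|_1=2^n+(1-w_i+o(1))V,\qquad\|u''\|_1=(w_i+o(1))V.$$
The bracket therefore has mass $o(V)$.

Every distribution $p$ satisfies $-\log\|p\|_2^2\le H(p)\le\log|\operatorname{supp}p|$. Since $1\le u'\le1+u$, the normalization of $u'$ has entropy $n\log2-O(1)$. If $w_i=0$, then $u''=0$. Otherwise, the support of $u''$ has at most $\|u''\|_1/K$ points, and $\E\|u''\|_2^2\le\|u\|_2^2+K'V=O(K2^n)$. By Markov's inequality, the normalization of $u''$ has entropy $n\log2-\log K+O(\log n)$ with probability tending to 1.

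The entropy of a mixture of three distributions is within $\log3$ of the weighted average of their entropies. This proves the first claim. The second follows from $V/M\ge1/2-o(1)$.
\end{proof}

To pass to time series, let $\omega$ be a distribution on $\X^\ell$, let $0,1$ be two letters of $\X$, and put $d=\lceil\sqrt\ell\rceil$. Cut a block $Y$ with law $\omega$ into at most $d$ pieces, of fixed lengths at most $d$, and form the \emph{frame}
$$1^{d+1}\,0\ (\text{first piece})\ 0\ \cdots\ (\text{last piece})\ 0.$$
Its length $F$ satisfies $\ell\le F\le\ell+2d+2$. Let $P_\omega$ be the source that concatenates independent frames, with a uniformly random phase $\Theta$.

This source is stationary and ergodic, being a function of the stationary irreducible chain (current block, position). Any $F+d$ consecutive letters contain the word $1^{d+1}$, which occurs only at the start of a frame. They thus determine the phase and the elapsed part of the current frame. Hence $P_\omega$ is Markov of order at most $\ell+3\sqrt\ell+5$.

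\begin{lemma}\label{l:reduce}
Let $\ell\to\infty$ with $\ell=O(\log t)$, and fix $\epsilon>0$. For each $t$, let $\omega_0,\omega_1$ be random distributions on $\X^\ell$, and let $\omega_*$ be a non-random one. Assume the following, with the limits in (i) and (ii) taken in probability.
\begin{itemize}
\item[(i)] $\omega_i$ has the one-letter marginals of $\omega_*$, and $\|(\omega_i-\omega_*)W\|_1\to0$.
\item[(ii)] $H(\omega_i)=H_i'+o(\ell)$ for non-random $H_i'$ with $H_1'-H_0'\ge2\epsilon\ell$.
\item[(iii)] $\|\E(\omega_0W)^{\otimes t}-\E(\omega_1W)^{\otimes t}\|_1\to0$.
\end{itemize}
Let $\Phi$ have coverage at least $\gamma$ under every $P_{\omega_1}$. Then its excess rate under $P_{\omega_0}$ is at least $\epsilon$ with probability at least $\gamma-o(1)$, on average over $\omega_0$.
\end{lemma}
\begin{proof}
Let $Y'$ be the noisy version of a block $Y$. In the identity
$$H(Y|Y')=H(Y)+H(Y'|Y)-H(Y'),$$
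the term $H(Y'|Y)$ depends only on the one-letter marginals. By (i) and continuity of entropy, $H(Y')$ is within $o(\ell)$ of its value under $\omega_*$.

Given $\omega_i$ and $\Theta$, the variable $I=-\log P_{\omega_i}(X|Z,\Theta)$ is a sum of independent terms, one for each of the $t/F+O(1)$ frames. Each term has second moment $O(F^2)$, and each complete frame contributes $H(Y|Y')$ to the mean. By Chebyshev's inequality and (ii), $I=I_i+o(t)$ in probability, for non-random numbers with $I_1-I_0\ge(2\epsilon-o(1))t$.

For $i=1$, the probability that $X\in\Phi(Z)$ and $\log|\Phi(Z)|\le I_1-\epsilon t/4$ is at most $P\{I<I_1-\epsilon t/8\}+e^{-\epsilon t/8}=o(1)$. Hence
\begin{equation}\label{large}
\log|\Phi(Z)|>I_1-\epsilon t/4
\end{equation}
with probability at least $\gamma-o(1)$. The sequence $Z$ can be generated from $t$ noisy blocks without knowing their law. By (iii), the same bound on the probability of (\ref{large}) therefore holds for $i=0$.

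For $i=0$, consider all $x$ such that $P_{\omega_0}(x|Z,\Theta=\theta)\ge e^{-I_0-\epsilon t/4}$ for some phase $\theta$. There are at most $Fe^{I_0+\epsilon t/4}$ of them, and they include $X$ with probability tending to 1. So, with probability tending to 1, their total posterior probability under $P_{\omega_0}$ is at least $\gamma$. In that case $|\Psi_\gamma(Z)|\le Fe^{I_0+\epsilon t/4}$. Together with (\ref{large}), this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
Choose $m$ such that $\rho=8/\Lambda_m$ satisfies $c\log(1/\rho)>m$. By (\ref{Lambda}), there are $\nu$ and $\varphi$ on $\X^m$ with $\|\varphi\|_1=1$ and $\|\varphi\|_\nu^2\le\rho/4$. The sum $\bar\varphi=\sum_x\varphi(x)$ is the inner product, for $\|\cdot\|_\nu$, of $\varphi$ with the unit vector $\nu$. Thus $|\bar\varphi|\le1/2$. The function $\varphi-\bar\varphi\nu$ has sum zero, $\ell_1$ norm at least $1/2$, and squared $\nu$-norm at most $\rho/4$. Normalizing its positive and negative parts gives distributions $\alpha_0,\alpha_1$ with disjoint supports and
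$$\|(\alpha_0-\alpha_1)/2\|_\nu^2\le\rho.$$

Put $C=\|(\alpha_0+\alpha_1)/2\|_\nu\ge1$. Choose $0<\eta<1/2$ so small that $\rho'=e^{2h(\eta)}\rho^{1-\eta}C^{2\eta}$ still satisfies $c\log(1/\rho')>m$. Choose $r$ close to $1/2$, and then $\delta$ small, so that $s(r)-\delta\ge1-\eta$. Let $n$ be the largest integer such that $\ell=mn$ satisfies $\ell+3\sqrt\ell+5\le c\log t$. Then $t(\rho')^n\to0$.

By (\ref{same}) and Lemma~\ref{l:entropy} with $R=1$, there are two distributions $\mu^0,\mu^1$ on $\{0,1\}^n$ whose Fourier coefficients agree for $|S|<(1-\eta)n$, and such that $H(\mu^1)-H(\mu^0)\ge\kappa n/7$. Let $\mathcal S$ be the linear map that takes the point mass at $x$ to $\alpha_{x_1}\otimes\dots\otimes\alpha_{x_n}$. Put
$$\omega_i=\tfrac12\mathcal S\mu^i+\tfrac12\nu^{\otimes n}.$$

The two $\omega_i$ have the same one-letter marginals. As $\alpha_0$ and $\alpha_1$ have disjoint supports,
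$$H(\mathcal S\mu^i)=H(\mu^i)+\sum_j\E_{\mu^i}H(\alpha_{x_j}),$$
and the last sum does not depend on $i$. Hence $H(\omega_1)-H(\omega_0)\ge\kappa n/14-\log2$.

The function $\mathcal S(2^{-n}\chi_S)$ is a tensor product, with factors $(\alpha_0-\alpha_1)/2$ on $S$ and $(\alpha_0+\alpha_1)/2$ elsewhere. The expansion of $\mu^0-\mu^1$ in the functions $2^{-n}\chi_S$ has at most $e^{h(\eta)n}$ terms. Each has $|S|\ge(1-\eta)n$ and a coefficient of modulus at most 2. Therefore
$$\|\mathcal S(\mu^0-\mu^1)\|_{\nu^{\otimes n}}\le2(\rho')^{n/2}.$$
Since $\omega_1\ge\nu^{\otimes n}/2$, the $\chi^2$ divergence of $\omega_0W$ from $\omega_1W$ is at most $2(\rho')^n=o(1/t)$. The divergence between their $t$th powers thus tends to zero. Lemma~\ref{l:reduce} applies, with $\omega_*=\omega_1$ and $\epsilon=\kappa/(30m)$. Take $P_i=P_{\omega_i}$.
\end{proof}

\section{Signal with unknown statistics}

We now require a single valid set to be small under all Markov sources of a given order. Theorem~\ref{th:2} still applies, but there is a further obstacle. Let $\X=\{0,1\}$, let $\lambda$ be given by (\ref{lambda}), and put
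\begin{equation}\label{Gamma}
\Gamma=\max_{0\le r\le1/2}\big\{\log2-h(r)+s(r)\log(1/\lambda)\big\}.
\end{equation}

\begin{theorem}\label{th:3}
Let the input alphabet be binary.
\begin{itemize}
\item[(a)] If $c\log(1+\Lambda)<1$, there is a valid set, not depending on the source, such that $\Delta\le o(1)$ with probability $1-o(1)$, uniformly over all Markov sources of order at most $c\log t$.
\item[(b)] If $c\,\Gamma>1$, there is $\epsilon>0$ with the following property. For every valid set, there is a stationary ergodic Markov source of order at most $c\log t$ under which $\Delta\ge\epsilon$ with probability at least $\gamma-o(1)$. This remains true if coverage is required only under such sources.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $k=\lfloor c\log t\rfloor$, and let $p_x$ be the empirical distribution of the $t-k$ windows of length $k+1$ in $x$. With $T_*$ from the proof of Lemma~\ref{l:formula}, an unbiased estimate of $p_x(y)$ is
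$$\tilde p(y)=\frac1{t-k}\sum_{i=1}^{t-k}\ \prod_{j=0}^k\frac{1+(-1)^{y_j}T_*(Z_{i+j})}2.$$
For each $i$, the second moments of the products, summed over $y$, total at most $((1+\Lambda)/2)^{k+1}$. Products more than $k$ apart are independent given $x$. By the Cauchy--Schwarz inequality,
$$\E\big[\|\tilde p-p_x\|_1^2\,\big|\,x\big]\le\sigma^2:=\frac{(2k+1)(1+\Lambda)^{k+1}}{t-k},$$
and $\sigma$ is at most a negative power of $t$ for large $t$.

Let $S_0(Z)$ be the sum of one-letter unbiased estimates of the $H(W(\cdot|x_i))$. Given $x$, the variable $\log W(Z|x)+S_0(Z)$ has mean zero and variance at most $Ct$. Put
$$d(x,z)=\frac{\|\tilde p-p_x\|_1}{\sigma}+\frac{|\log W(z|x)+S_0(z)|}{\sqrt{Ct}},$$
and let $\Phi(z)=\{x:d(x,z)\le2/(1-\gamma)\}$. Since $\E[d(x,Z)|x]\le2$, this set is valid. Also, $d(X,Z)\le\log t$ with probability at least $1-2/\log t$.

For every source $P$ of order $k$,
$$|\log\tilde P(x)-\log\tilde P(X)|\le t\log(2t)\,\|p_x-p_X\|_1.$$
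When $d(X,Z)\le\log t$, every $x\in\Phi(Z)$ therefore satisfies
$$J(x,Z)-J(X,Z)\le O(t\sigma\log^2t+\sqrt t\log t)=o(t).$$
Apply Lemma~\ref{l:size}.

(b) Choose $0<r<1/2$, with $s=s(r)$, and then $0<\delta<1/4$, such that $h(r)+\delta<\log2$, $\ e^{2\delta}\lambda^{s-\delta}<1$ and
$$\xi:=\log2-h(r)+(s-\delta)\log(1/\lambda)-4\delta-1/c>0.$$
Fix an integer $R>2\log2/\xi$. Let $\ell=n$ be the largest integer with $n+3\sqrt n+5\le c\log t$. Let $\omega_i=\mu_a$, where the $a_l$ are i.i.d.\ with law $G_i$, and let $\omega_*=\mu_\one$. We verify the conditions of Lemma~\ref{l:reduce}. Condition (ii) is Lemma~\ref{l:entropy}.

Let $1W$ be the image of the constant function 1. Every $f$ on the cube satisfies
$$\sum_z\frac{(fW(z))^2}{1W(z)}=2^{-n}\sum_S\lambda^{|S|}\hat f(S)^2.$$
For $n=1$ this follows from (\ref{lambda}), and the general case follows by taking tensor products. Put $v_l=\psi_lW/M$. For good $a$ we have $\mu_aW\ge1W/M$. Hence (\ref{high}) and (\ref{norm}) give
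\begin{equation}\label{chi}
\sum_z\frac{v_l(z)^2}{\mu_aW(z)}\le\beta:=\lambda^{(s-\delta)n}e^{\delta n}|A|/M.
\end{equation}
By (\ref{f1}), the Cauchy--Schwarz inequality and independence of the $a_l$,
$$\E\|(\mu_a-\mu_\one)W\|_1^2\le LK'\beta\le K'e^{\delta n}\lambda^{(s-\delta)n}\to0.$$
With (\ref{same}), this proves (i).

For (iii), note that $tK'^2\beta\le e^{-\xi n}$ for large $n$, by (\ref{norm}) and $\kappa\le\delta$. Change the laws of the coefficients from $G_0$ to $G_1$ one at a time. At step $l$, fix the other coefficients and suppose that $\mathcal E_l$ holds. The law of a noisy block is then $p+a_lv_l$, where $p$ is its law for $a_l=0$. The density of $t$ such blocks with respect to $p^{\otimes t}$ is
$$\sum_{I\subset\{1,\dots,t\}}a_l^{|I|}\prod_{i\in I}\frac{v_l(z_i)}{p(z_i)}.$$
The products are orthogonal in $L^2(p^{\otimes t})$, since $v_l$ has sum zero. The terms with $|I|\le R$ have the same average under $G_0$ and $G_1$. By (\ref{chi}), the squared $\ell_1$ distance between the two mixtures is at most
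$$\sum_{j>R}(tK'^2\beta)^j\le2e^{-\xi(R+1)n}.$$
Summing over the $L\le2^n$ steps and using (\ref{good}), we bound the distance in (iii) by
$$2^n\big(\sqrt2\,e^{-\xi(R+1)n/2}+2^{n+2}e^{-2n^2}\big)\to0.$$
The conclusion of Lemma~\ref{l:reduce} holds on average over $\omega_0$, and hence for some value of $\omega_0$.
\end{proof}

For the binary erasure and binary symmetric channels $\lambda=1/\Lambda$, and the two bounds are close:
\begin{equation}\label{ten}
\log(1+\Lambda)\le1.1\,\Gamma.
\end{equation}
Indeed, the left side is convex in $\log\Lambda$, while the expression in (\ref{Gamma}) is affine in $\log\Lambda$ for each $r$. For $\log\Lambda$ in $[0,0.7]$, $[0.7,1.4]$ and $[1.4,1.9]$, take $r=0$, $0.02$ and $0.1$, respectively, and check the endpoints. For $\log\Lambda\ge1.9$, take $r=1/2$; the ratio $\log(1+\Lambda)/\log\Lambda$ is decreasing and less than $1.08$ there.

For these channels $\Gamma\ge\max\{\log2,\log\Lambda\}$, so the ratio of the two bounds tends to 1 both for weak and for strong noise. Further, for $r=(1-y)/2$ the expression in (\ref{Gamma}) equals $\log\Lambda+(2-\log\Lambda)y^2/4+O(y^4)$. Thus $\Gamma>\log\Lambda$ when $\Lambda<e^2$. In this range, not knowing the source strictly lowers the critical order.

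\section{Discussion}

For a known Markov source, the cost of making the set of \cite{RR} valid is governed by one parameter of the channel. Below the order $\log t/\log\Lambda$ the excess rate is at most a negative power of $t$. Above it, the excess rate is bounded away from zero for the worst source. The constant $\epsilon$ given by our proof is very small, and it would be useful to know the worst excess rate as a function of $c$.

For unknown sources we have not found the exact threshold. The method of Theorem~\ref{th:3}(a) estimates all block frequencies, which may be more than is needed. We conjecture that, for the binary erasure channel, the critical order is $\log t/\Gamma$.

Two other questions remain. Lemma~\ref{l:formula} gives a one-letter formula for $\Lambda$ for erasure channels and for binary inputs, and we do not know whether there is one for every channel. Finally, both the construction and the converse use the independence of the noise, so channels with memory require further work.

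\begin{thebibliography}{99}

\bibitem{BD} R.~Beran and L.~D\"umbgen. Modulation of estimators and confidence sets. \emph{Ann. Statist.} 26, 1998.

\bibitem{BIVW} A.~Bogdanov, Y.~Ishai, E.~Viola and C.~Williamson. Bounded indistinguishability and the complexity of recovering secrets. \emph{CRYPTO}, 2016.

\bibitem{DOS} A.~De, R.~O'Donnell and R.~Servedio. Sharp bounds for population recovery. arXiv:1703.01474.

\bibitem{ER} P.~Erd\H os and A.~R\'enyi. On a new law of large numbers. \emph{J. Analyse Math.} 23, 1970.

\bibitem{Han} Y.~Han, J.~Jiao, C.-Z.~Lee, T.~Weissman, Y.~Wu and T.~Yu. Entropy rate estimation for Markov chains with large state space. arXiv:1802.07889.

\bibitem{IVX} P.~Ivanisvili, R.~Vershynin and X.~Xie. Jackson's inequality on the hypercube. arXiv:2410.19949.

\bibitem{Li} K.-C.~Li. Honest confidence regions for nonparametric regression. \emph{Ann. Statist.} 17, 1989.

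\bibitem{Lub} D.~S.~Lubinsky. A survey of weighted polynomial approximation with exponential weights. \emph{Surveys in Approximation Theory} 3, 2007.

\bibitem{MRRW} R.~McEliece, E.~Rodemich, H.~Rumsey and L.~Welch. New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities. \emph{IEEE Trans. Inform. Theory} 23, 1977.

\bibitem{PSW} Y.~Polyanskiy, A.~T.~Suresh and Y.~Wu. Sample complexity of population recovery. arXiv:1702.05574.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

\bibitem{Pratt} J.~W.~Pratt. Length of confidence intervals. \emph{J. Amer. Statist. Assoc.} 56, 1961.

\bibitem{RR} B.~Ryabko and D.~Ryabko. Confidence sets in time--series filtering. arXiv preprint, 2010; \emph{Proc. IEEE ISIT}, 2011.

\bibitem{VV} G.~Valiant and P.~Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. \emph{STOC}, 2011.

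\bibitem{DUDE} T.~Weissman, E.~Ordentlich, G.~Seroussi, S.~Verd\'u and M.~Weinberger. Universal discrete denoising: known channel. \emph{IEEE Trans. Inform. Theory} 51, 2005.

\bibitem{WY} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62, 2016.

\end{thebibliography}

\end{document}
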